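# Discretizing the Wheel under Local Privacy: Tight Communication Bounds and Exactly Optimal Mechanisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The wheel mechanism lets a user publish a category, or a set of $m$ out of $d$ items, under $\epsilon$-local differential privacy by sending one real number. We ask how many bits can replace that number when the error must be optimal, constant included.

For categorical data and a shared seed, exact minimax optimality takes $(2+o(1))\ln q/\ln\ln q$ possible messages, where $q\le d$ is the denominator of the optimal coverage rate. This is about $\log\log d$ bits, whereas the best previous scheme uses $q$ messages. On large domains, the least relative excess error with $B$ messages is $B^{-(2+o(1))B}$, for every rational $\epsilon$ and for almost every $\epsilon$.

Sets behave differently. For $m\ge2$ and $\epsilon\ge5$, exact optimality takes at least $\log(d/m)-O(1)$ bits. The excess error on large domains is $\Omega(1/B)$, and its worst case over $m$ is $\Theta(B^{-1/2})$. All lower bounds hold for arbitrary non-interactive mechanisms and arbitrary estimators.

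## 1. INTRODUCTION

Online services estimate how often items such as URLs or apps occur among their users. Under local differential privacy (LDP), each user randomizes their own data, and a good mechanism combines short reports with small error.

The wheel mechanism of Wang et al. [15] hashes each item to an arc of length $p$ on a circle, and reports a random point that favours the user's arcs. Because the circle is continuous, $p$ can take any real value. For categorical data the best value on large domains is
$$p^*=\frac1{e^\epsilon+1}.$$
The report is a real number, which [15] proposes to store with finite precision. Rounding it to $B$ equal arcs makes $p$ a multiple of $1/B$, and typically costs an excess error polynomial in $1/B$. We ask whether this is the true price of discreteness, and whether the price is the same for categories and for sets.

### 1.1 Existing Approaches

With a shared seed, $O(1+\epsilon)$ bits give the optimal error up to a constant factor [4]. Local hashing [16] restricts $1/p$ to integers.

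For categorical data the exact constant is attained by subset selection [17], which sends $\Theta(d)$ bits. Pan [12] reduces this to about $2\log d$ bits without a seed, by giving the subsets unequal weights. With a seed, the best known result is due to Nam, Park and Lee [11]. They use $q=d/\gcd(d,k)$ messages, where $k$ is the optimal subset size, and prove this minimal among resolutions of block designs.

Shah et al. [13] come within a factor $1+\eta$ of the optimum with $O(\log(1/\eta))$ bits. Liu et al. [10] simulate any mechanism exactly with a variable-length code, at the cost of a larger privacy budget.

**Table 1: Bits per report, for fixed $\epsilon$.** Our entries hold under the hypotheses of Theorems 3 and 5.

| approach | exact optimality | relative excess $\eta$, large $d$ |
|---|---|---|
| [12], $m=1$, no seed | $2\log d+O(1)$ | – |
| [11], $m=1$ | $\log q$ | – |
| [13], $m=1$ | – | $O(\log\frac1\eta)$ |
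| this work, $m=1$ (tight) | $\log\frac{\ln q}{\ln\ln q}+1+o(1)$ | $\log\frac{\ln(1/\eta)}{\ln\ln(1/\eta)}-1+o(1)$ |
| this work, fixed $m\ge2$, $\epsilon\ge5$ | $\Theta(\log d)$ | $\Theta(\log\frac1\eta)$ |

### 1.2 Our Contributions

- We determine, up to a factor $1+o(1)$, how many messages exact optimality needs for categorical data. The number of bits is exponentially smaller than in [11].
- We show that the excess error on large domains is governed by rational approximation of $e^\epsilon$, and decays doubly exponentially in the number of bits.
- We implement the categorical wheel exactly with $\log(e^\epsilon+1)+5$ expected bits and no loss of privacy.
- We prove, for $\epsilon\ge5$, that these savings disappear as soon as users hold two items.

Section 2 gives the model, and Section 3 the risk formula and the categorical lower bounds. Section 4 constructs matching mechanisms. Section 5 treats set-valued data. Section 6 gives numerical examples, and Section 7 concludes.

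## 2. PRELIMINARIES

Throughout, $\epsilon>0$ is fixed, $\gamma=e^\epsilon-1$, and $\log$ has base 2. Implied constants may depend on $\epsilon$.

### 2.1 Categorical/Set-valued Data

A user holds an $m$-subset $x$ of $[d]$, where $1\le m\le d/2$. Categorical data is the case $m=1$. We identify sets with their indicator vectors, and put
$$\bar x=\frac md\mathbf 1,\qquad \tau=\|x-\bar x\|^2=\frac{m(d-m)}d,\qquad\sigma^2=\frac{\tau}{d-1}.$$
For uniform $x$, the covariance matrix is $\sigma^2$ times the projection onto $\mathbf 1^\perp$.

### 2.2 Local Differential Privacy

**Definition 1.** An *$\epsilon$-LDP mechanism with $B$ messages* consists of a random seed $s$ and channels $K_s(z|x)$, $z\in[B]$, such that $K_s(z|x)\le e^\epsilon K_s(z|x')$ for all $s,z,x,x'$.

Seeds are independent across users and independent of the data. They are known to the server and, as in [11, 13], are not counted as communication. We assume $B\ge2$.

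### 2.3 Distribution Estimation Framework

The data of $n$ users are i.i.d. from an unknown law $P$, and the server estimates $\theta=\mathbb E_Px$. Define
$$\mathcal R_B=\lim_{n\to\infty}n\inf_{K,\hat\theta}\sup_P\mathbb E\|\hat\theta-\theta\|_2^2,$$
where $K$ has $B$ messages, and let $\mathcal R_\infty=\inf_B\mathcal R_B$. The *relative excess error* is
$$\mathcal E_B(d,m)=\mathcal R_B/\mathcal R_\infty-1,\qquad \mathcal E_B(m)=\limsup_{d\to\infty}\mathcal E_B(d,m).$$
Let $B^*(d,m)$ be the least $B$ with $\mathcal E_B(d,m)=0$.

## 3. TIGHT LOWER BOUNDS

### 3.1 Minimax risk with $B$ messages

A *test* is a function $f$ from inputs to $[0,1]$. With $x$ uniform, put
$$W(f)=\frac{\|\mathrm{Cov}(x,f)\|^2}{\sigma^2},\qquad\Psi(f)=\frac{W(f)}{(1+\gamma\,\mathbb Ef)^2}.$$
Thus $W(f)$ is the squared $L^2$ norm of the projection of $f$ onto the centred linear functions.

Consider a seedless $\epsilon$-LDP channel. Discard unused messages, and take $w_z$ proportional to $\min_xK(z|x)$. This gives the usual normal form (compare [8]):
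$$K(z|x)=w_z\,\frac{1+\gamma f_z(x)}{1+\gamma\bar p},\qquad \sum_zw_zf_z(x)=\bar p\quad\text{for all }x. \tag{1}$$
Here $w$ is a probability vector and the $f_z$ are tests. Conversely, (1) always defines an $\epsilon$-LDP channel. Under uniform input, $z$ has a probability $\rho_z\in[e^{-\epsilon}w_z,e^\epsilon w_z]$. Put
$$J=\sum_z\rho_z\Psi(f_z),$$
and let $J_B$ be the maximum of $J$ over channels with $B$ messages.

The next lemma uses the standard symmetrization and Fisher information arguments [2, 12, 17].

**Lemma 1.** *We have $\mathcal R_B=\tau(d-1)/(\gamma^2J_B)$. Moreover, $J_\infty:=\sup_BJ_B=\max_f\Psi(f)$ and $B^*(d,m)\le\binom dm$.*

*Proof.* Under uniform input, let $g=\mathbb E[x-\bar x\mid s,z]$ and $G=\mathbb E\|g\|^2$. For the channel (1), $g=\gamma\,\mathrm{Cov}(x,f_z)/(1+\gamma\mathbb Ef_z)$, so $G=\gamma^2\sigma^2J$. A seed only averages such values.

For the upper bound, let the seed permute the items uniformly before the best channel is applied. By symmetry, $\mathbb E[\|g\|^2\mid x]=G$, and $\mathbb E[g\mid x]$ is a fixed multiple of $x-\bar x$. The multiple is $G/\tau$, because $\mathbb E\langle g,x-\bar x\rangle=G$. So the average of $\bar x+(\tau/G)g$ over the users is unbiased, with risk at most $\tau^2/(nG)$.

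For the lower bound, give $x$ the density $1+\langle a,x-\bar x\rangle$ with $a\perp\mathbf1$. Then $\theta=\bar x+\sigma^2a$. The Fisher information of one report about $a$ has trace $\mathbb E[\|g\|^2/(1+\langle a,g\rangle)]$. On the ball $\|a\|\le n^{-1/4}$ this is $G+o(1)$, uniformly over mechanisms. A smooth prior on that ball has information $O(\sqrt n)$. The van Trees inequality [6] therefore bounds the risk below by
$$\frac{\sigma^4(d-1)^2}{nG+o(n)}=\frac{\tau^2}{nG+o(n)}.$$

Finally, the permuted copies of an optimal test average to a constant. They all have the same mean, so by Carathéodory's theorem $\binom dm$ of them suffice in (1). □

### 3.2 Lower bounds for categorical data

For $m=1$ we have $W(f)=\mathrm{Var}f$. The indicator of a $k$-set has $\Psi=F(k/d)$, where
$$F(p)=\frac{p(1-p)}{(1+\gamma p)^2}=\frac1{4e^\epsilon}\left(1-\frac{(e^\epsilon+1)^2(p-p^*)^2}{(1+\gamma p)^2}\right). \tag{2}$$
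Call an integer $k$ *optimal* if it maximizes $F(k/d)$. Then $|k-p^*d|<1$ and $k\le d/2$. Two values of $k$ can tie only if $e^{2\epsilon}$ is rational.

Let $Q_B=(B+1)^{(B+1)/2}$. Let $\Delta(Q)$ be the distance from $p^*$ to the nearest fraction with denominator at most $Q$.

**Theorem 1.** *(a) If the optimal $k$ is unique and $\mathcal E_B(d,1)=0$, then $d/\gcd(d,k)\le Q_B$.*

*(b) For every $B$, $\mathcal E_B(1)\ge\Delta(Q_B)^2/(6e^{2\epsilon})$.*

*Proof.* We use one fact twice. Suppose at most $B+1$ unknowns are determined by linear equations with coefficients in $\{0,\pm1\}$ and integer right-hand sides. Then their denominators are at most $Q_B$, by Cramer's rule and Hadamard's inequality.

(a) Write a test as a convex combination $f=\sum_T\alpha_T1_T$. The triangle inequality gives
$$\sqrt{\mathrm{Var}f}\le\sum_T\alpha_T\sqrt{\mathrm{Var}\,1_T}\le\sqrt{F(k/d)}\,(1+\gamma\mathbb Ef).$$
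Hence $J_\infty=F(k/d)$. Equality requires every $T$ used to have size $k$, and their centred indicators to be positively proportional. So equality holds only when $f$ is the indicator of a $k$-set.

An exactly optimal channel therefore has $f_z=1_{T_z}$ with $|T_z|=k$. For these sets, the pairs $(w,\bar p)$ satisfying (1) form a nonempty polytope. Averaging over $x$ shows that $\bar p=k/d$ throughout it. Apply the fact at a vertex.

(b) For any channel (1), put
$$D=\sum_zw_z\big[\mathbb Ef_z(1-f_z)+(\mathbb Ef_z-p^*)^2\big].$$
Since $\mathrm{Var}f=\mathbb Ef\,(1-\mathbb Ef)-\mathbb E[f(1-f)]$, equation (2) gives $D\le e^{3\epsilon}(F(p^*)-J)$.

Round each test to $T_z=\{f_z>1/2\}$, and let $t_z=|T_z|/d$. For a probability vector $w'$ and $p'\in[0,1]$, define
$$L(w',p')=\mathbb E\Big|\sum_zw'_z1_{T_z}-p'\Big|+\sum_zw'_z(t_z-p^*)^2.$$
We have $\mathbb E|f_z-1_{T_z}|\le2\mathbb E[f_z(1-f_z)]$, and so $L(w,\bar p)\le6D$.

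The hyperplanes $\sum_{z:x\in T_z}w'_z=p'$ cut the domain of $L$ into polytopes, on each of which $L$ is linear. So $L$ is minimized at a vertex $(w',p')$, where $p'$ has denominator at most $Q_B$. Both terms of $L$ are at most 1, and hence
$$\Delta(Q_B)\le\Big|p'-\sum_zw'_zt_z\Big|+\sum_zw'_z|t_z-p^*|\le2\sqrt{L(w',p')}\le\sqrt{24D}.$$
Thus $F(p^*)-J_B\ge\Delta(Q_B)^2/(24e^{3\epsilon})$ for every $d$. As $d\to\infty$, we have $J_\infty\to F(p^*)=1/(4e^\epsilon)$, and (b) follows. □

## 4. CATEGORICAL DATA

We match Theorem 1 by replacing the equal arcs of the wheel with a few subsets of unequal weight.

### 4.1 User-side randomization

**Definition 2.** A *$(q,k)$-cover* is a list of $k$-subsets $T_1,\dots,T_B$ of $[q]$, with a probability vector $w$, such that $\sum_zw_z1_{T_z}\equiv p:=k/q$.

For example, $\{1,2\}$ with weight $2/5$, together with $\{3,4\},\{3,5\},\{4,5\}$ with weight $1/5$ each, is a $(5,2)$-cover. Equal weights would need five sets.

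**Algorithm 1 (Categorical Data Randomization).**

1. Use the seed to hash the item $x$ to a point $y\in[q]$.
2. Send $z$ with probability $w_z(1+\gamma1_{T_z}(y))/(1+\gamma p)$.

For every seed this has the form (1), so it is $\epsilon$-LDP.

### 4.2 Server-side distribution estimation

A report $z$ *covers* the items that hash into $T_z$. With a fully random hash, the user's item is covered with probability $\mathrm P_t=e^\epsilon p/(1+\gamma p)$. Any other item is covered with probability $\mathrm P_f=p$. These are the coverage probabilities of the wheel with arc length $p$. So the estimator of [15], namely (covered fraction $-\,\mathrm P_f)/(\mathrm P_t-\mathrm P_f)$, keeps its mean and its variance.

If $q$ divides $d$, we can instead hash uniformly among the maps with equal fibres. The covered set then has exactly the law of subset selection, and $J=F(p)$. For general $d$, nearly equal fibres give $J\to F(p)$ as $d\to\infty$. By (2), a cover with $B$ sets therefore yields
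$$\mathcal E_B(1)\le\frac{(e^\epsilon+1)^2(p-p^*)^2}{4e^\epsilon p(1-p)}. \tag{3}$$

### 4.3 Constructing small covers

Let $g$ be a $[0,1]$-valued function on a finite set, with integer sum $k$. Then $g$ is a mixture of $k$-subsets, for example by systematic sampling. Let $b(g)$ be the least number of subsets needed. Write $b(q,k)$ when $g\equiv k/q$ on $[q]$. We use three rules.

- **Mixing.** A mixture of $g$ and $g'$, with equal sums, needs at most $b(g)+b(g')$ sets.
- **Joining.** The same bound holds for $g$ and $g'$ placed on disjoint domains: select both subsets with one uniform random number.
- **Blowing up.** Replacing every point by a cell of $s$ points does not increase $b$.

**Lemma 2.** *Let $g$ be defined on $c$ points and have integer sum. If it takes at most two values, both in $[\delta,1-\delta]$, then $b(g)=O_\delta(\log2c)$.*

*Proof.* Let $k$ be the sum and $L=\lceil3/\delta\rceil$. If $c<2L$, Carathéodory's theorem suffices, so assume $c\ge2L$.

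A set of at least $L$ points can be cut into *atoms* of sizes $1,2,\dots,2^t$, for some $t$, with between $L$ and $3L$ atoms of each size. To see this, write its size as $L(2^{t+1}-1)+r$ with $0\le r<L2^{t+1}$, and expand $r$ greedily. Cut both level sets of $g$ in this way, using singletons for a level set smaller than $L$. Altogether there are $L_j\in[L,6L]$ atoms of size $2^j$, for each $j$ up to some $t$.

Let $G_j$ be the sum of $g$ over the points in atoms smaller than $2^j$. Round $G_j$ randomly, without bias, to a neighbouring element $\tilde G_j$ of $k+2^j\mathbb Z$. Then $\tilde G_0=0$ and $\tilde G_{t+1}=k$. The number
$$N_j=(\tilde G_{j+1}-\tilde G_j)/2^j$$
is an integer within 3 of its mean. That mean is $\sum_{|A|=2^j}g(A)$, where $g(A)$ is the value of $g$ on the atom $A$.

Given $N_j$, choose $N_j$ atoms of size $2^j$ with inclusion probabilities $g(A)+(N_j-\mathbb EN_j)/L_j$. These lie in $[0,1]$ and sum to $N_j$. The union of all chosen atoms is a random $k$-set with mean $g$. Unions of atoms span a space of dimension $O_\delta(\log2c)$, so Carathéodory's theorem finishes the proof. □

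Lemma 2 already gives $\log\log d+O(1)$ bits. For the sharp count, each new set must multiply the reachable denominator by about $\sqrt B$. Growth at this rate is known for particular matrices, from Håstad [7] and Alon and Vũ [1]. Here we must reach a prescribed fraction, with positive weights.

**Lemma 3.** *Let $h\ge8$ be the order of a Hadamard matrix, and let $R=h/4$. Let $U=U_1\sqcup U_2$ with $|U_1|=2u$ and $|U_2|=2v$, where $u,v\ge1$ and $u+v\le R^h$. Put*
$$\varphi=\frac{v1_{U_1}-u1_{U_2}}{u+v}.$$
*If $|\eta|\le1/(20h^2)$, then $b(\frac12+\eta\varphi)\le2h+O(\log h)$.*

*Proof.* A *split* is a function $U\to\{\pm1\}$ with sum zero. A function $U\to\{0,\pm1\}$ with sum zero is called *simple*. It is the mean of two splits, because its zero set has even size. The *cost* of a linear combination of splits is the sum of the absolute values of its coefficients.

It suffices to write $\varphi=\sum_i\mu_ir_i$ with $2h+O(\log h)$ splits $r_i$ and cost at most $10h^2$. Indeed, we then give weight $2|\eta\mu_i|$ to the set $(1+\mathrm{sign}(\eta\mu_i)r_i)/2$. We divide the remaining weight equally between one half of $U$ and its complement.

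We write sets for their indicators. Take $U=[2u+2v]$ and $U_1=[2u]$, and let $I_a=[a]$.

*Step 1: a geometric sequence of sets.* Let $\ell\ge0$ be the largest integer with $8hR^\ell\le u+v$, or $\ell=0$ if there is none. Then $\ell<h$. Choose disjoint sets $X_0,\dots,X_\ell$ with $|X_j|=2R^j$, and put
$$\Lambda_j=X_j-RX_{j-1}\qquad(1\le j\le\ell).$$
We claim that one family of at most $2h+4$ splits expresses every $\Lambda_j$ at cost at most $h$. We may assume $\ell\ge1$.

Let $H$ be a Hadamard matrix of order $h$, with columns indexed from 0. Put $y_i=\sum_{j\le\ell}H_{ij}R^j$, which is nonzero, and $s_i=\mathrm{sign}\,y_i$. Choose further disjoint sets $Y_i$ with $|Y_i|=|y_i|$. Let $X=\bigcup X_j$ and $Y=\bigcup Y_i$. Then
$$|X|+|Y|\le(2h+4)R^\ell\le|U|/4.$$
The size of $X$ is even. So is the size of $Y$, because the $y_i$ have equal parity and $h$ is even. Hence there are simple functions $\alpha$ and $\beta$ such that:

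- $\alpha$ vanishes exactly on $X$, and equals $s_i$ on each $Y_i$;
- $\beta$ vanishes exactly on $Y$, and equals 1 on $X$.

For each row $i$ and each $j<\ell$, define
$$r_i=\alpha+\sum_{l\le\ell}H_{il}X_l-2s_iY_i,\qquad r'_j=\beta+\sum_iH_{ij}s_iY_i-2X_{j+1}.$$
Both take values $\pm1$. Their sums are $2y_i-2y_i=0$ and $hR^j-4R^{j+1}=0$, so they are splits. Orthogonality of the columns of $H$ gives
$$\sum_iH_{ij}(r_i-\alpha)+2(r'_j-\beta)=hX_j-4X_{j+1}=-4\Lambda_{j+1}.$$
This proves the claim.

*Step 2: digits.* For $a\in\{u,v\}$, write $a=\sum_{j\le\ell}a_jR^j$ with $0\le a_j<R$ for $j<\ell$. By the choice of $\ell$, we have $0\le a_\ell<2h^2$. Let $t=\lceil\log(2h^2)\rceil$.

For $0\le i<t$, let $Z_i$ be the union of those $X_j$ for which bit $i$ of $a_j$ is 1. Put $A_t=0$ and $A_i=2A_{i+1}+|Z_i|$, so that $A_0=2a$. Telescoping gives
$$\Gamma_a:=I_{2a}-\sum_ja_jX_j=\sum_{i<t}2^i\Big[(I_{A_i}-I_{2A_{i+1}}-Z_i)+(I_{2A_{i+1}}-2I_{A_{i+1}})\Big].$$
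Each expression in round brackets is simple. So $\Gamma_a$ needs $O(\log h)$ splits, at cost at most $8h^2$.

*Step 3: cancellation.* With $c_j=vu_j-uv_j$,
$$(u+v)\varphi=v\Gamma_u-u\Gamma_v+u(I_{2v}-U_2)+\sum_jc_jX_j.$$
Since $\sum_jc_jR^j=vu-uv=0$, we have
$$\sum_jc_jX_j=\sum_{j=1}^\ell\kappa_j\Lambda_j,\qquad\kappa_j=-\sum_{i<j}c_iR^{i-j}.$$
For $i<\ell$ we have $|c_i|\le(u+v)(R-1)$, so $|\kappa_j|\le u+v$. The function $I_{2v}-U_2$ is simple. The cost of $\varphi$ is therefore at most $8h^2+1+\ell h\le10h^2$. □

**Theorem 2.** *Fix $\delta>0$. As $q\to\infty$, uniformly for $\delta\le k/q\le1/2$,*
$$b(q,k)\le(2+o(1))\frac{\ln q}{\ln\ln q}.$$

*Proof.* Let $h\ge8$ be the least Hadamard order with $(h/4)^h\ge q$. Paley's construction gives the order $r+1$ for every prime $r\equiv3\pmod4$. By the prime number theorem for progressions, $h=(1+o(1))\ln q/\ln\ln q$.

Let $p=k/q$, and let $a/c\le p<a'/c'$ be consecutive Farey fractions of order $h^3$. They satisfy $a'c-ac'=1$ and differ by at most $h^{-3}$. If $p=a/c$, then Lemma 2 and blowing up give $O(\log h)$ sets.

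Otherwise $a'/c'\le1/2$. The positive integers $s=a'q-c'k$ and $t=ck-aq$ satisfy
$$q=cs+c't,\qquad k=as+a't.$$
Divide $[q]$ into a part $D_1$ of $c$ cells of size $s$, and a part $D_2$ of $c'$ cells of size $t$. Let $U_1$ consist of $2a$ cells of $D_1$, and $U_2$ of $2a'$ cells of $D_2$. In the notation of Lemma 3, $u=as$ and $v=a't$. Put
$$\zeta=pcs-u=v-pc't,\qquad\eta=\frac1p\Big(\frac\zeta u+\frac\zeta v\Big).$$
Here $\zeta/u=(p-a/c)/(a/c)$ and $\zeta/v=(a'/c'-p)/(a'/c')$. So $\eta=O_\delta(h^{-3})$, and Lemma 3 applies for large $q$.

Let $g_1$ equal $\frac12+\eta\varphi$ on $U_1\cup U_2$ and 0 elsewhere. It has sum $k$, and $b(g_1)\le2h+O(\log h)$. Define $g_2$ by
$$p\mathbf1=\frac p2\,g_1+\Big(1-\frac p2\Big)g_2.$$
The sum of $g_1$ over $D_1$ is $u+2\eta uv/k=u+2\zeta/p$. Hence $g_2$ sums to $u$ over $D_1$ and to $v$ over $D_2$. Its values lie in $[\delta/2,2/3]$.

Thus, on each part, $g_2$ is the blow-up of a function with at most two values on at most $h^3$ cells, with integer sum $a$ or $a'$. Lemma 2 and joining give $b(g_2)=O_\delta(\log h)$. Mixing completes the proof. □

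### 4.4 Optimal utility guarantees

An irrational number $\xi$ has *irrationality exponent 2* if, for every $\nu>0$, only finitely many fractions satisfy $|\xi-a/c|<c^{-2-\nu}$. Almost every real number has this property. So does $e^\epsilon$ for every rational $\epsilon\ne0$ [3].

**Theorem 3 (Categorical Data).**

*(a) Let $k$ be optimal and $q=d/\gcd(d,k)$. As $q\to\infty$,*
$$B^*(d,1)\le(2+o(1))\frac{\ln q}{\ln\ln q},$$
*with equality if the optimal $k$ is unique.*

*(b) For every $\epsilon$, $\mathcal E_B(1)\le B^{-(1-o(1))B}$. It vanishes for some $B$ if and only if $e^\epsilon$ is rational.*

*(c) If $e^\epsilon$ has irrationality exponent 2, then $\mathcal E_B(1)=B^{-(2+o(1))B}$.*

*Proof.* Part (a) follows from Theorem 2, Section 4.2 and Theorem 1(a).

By Theorem 2, there is $Q'_B=B^{(1/2-o(1))B}$ such that every fraction in $[p^*/2,1/2]$ with denominator at most $Q'_B$ has a cover with at most $B$ sets. So Theorem 1(b) and (3) give, for large $B$,
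$$\Omega\big(\Delta(Q_B)^2\big)\le\mathcal E_B(1)\le O\big(\Delta(Q'_B)^2\big).$$
Now $\Delta(Q)=O(1/Q)$, and $\Delta(Q)$ eventually vanishes exactly when $p^*$ is rational. This proves (b).

In case (c), $p^*$ also has exponent 2, so $\Delta(Q)\ge Q^{-2-o(1)}$. The denominators of its convergents satisfy $q_{j+1}=q_j^{1+o(1)}$. For $q_j\le Q<q_{j+1}$, this gives $\Delta(Q)\le1/(q_jq_{j+1})=Q^{-2+o(1)}$. Part (c) follows. □

With a variable-length code, the rounding idea of Lemma 2 removes the loss altogether.

**Theorem 4.** *For every $\epsilon$, some $\epsilon$-LDP mechanism has exactly the coverage probabilities of the wheel with $p=p^*$, and sends at most $\log(e^\epsilon+1)+5$ bits in expectation.*

*Proof.* Let $L=\lceil3/p\rceil$. For each level $j\ge1$, take $L$ messages of weight $2^{-j}/L$.

The hash does the following independently for each item. It sets $p_1=p$, and for $j\ge2$ it rounds $p$ without bias to a neighbouring element $p_j$ of $2^{j-1}p+\mathbb Z/L$. Then $N_j=L(2p_j-p_{j+1})$ is an integer within 3 of its mean $Lp$, so $0\le N_j\le L$. The item is covered by $N_j$ uniformly chosen messages of level $j$.

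Each message covers each item with probability $p$. The total weight covering an item is always $\sum_j2^{-j}(2p_j-p_{j+1})=p$. So (1) holds, and $\mathrm P_t,\mathrm P_f$ are as in Section 4.2. Averaged over the hash, level $j$ is sent with probability $2^{-j}$. Coding the level in unary gives expected length $2+\lceil\log L\rceil\le\log(e^\epsilon+1)+5$. □

## 5. SET-VALUED DATA

The set-valued wheel [15] and PrivSet [14] favour a report when it covers at least one of the user's items. We show that every nearly optimal mechanism must behave in this way. We then show that a few such tests cannot add up to a constant, as (1) demands.

In this section $m\ge2$ and $\epsilon\ge5$. The positive constants $c,C$ depend only on $\epsilon$ and may change from line to line.

### 5.1 Nearly optimal tests

Let $p\in(0,\frac1{2m})$ be the solution of
$$(1-e^{-\epsilon})(1-p)^m=1-2mp. \tag{4}$$
Put
$$\lambda=mp,\qquad\beta=1-p,\qquad\Psi^*=\frac{\beta^{2m-1}}{4\lambda e^{2\epsilon}}.$$
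Since $1-\lambda\le\beta^m\le1$, equation (4) gives $e^{-\epsilon}/2\le\lambda\le e^{-\epsilon}$. In particular, $\Psi^*\ge c$.

It is convenient to work with independent items. Let $\omega$ be uniform on $[d]^m$. For a symmetric function $\phi:[d]^m\to[0,1]$, put
$$\tilde W(\phi)=m\,\mathrm{Var}\,\mathbb E[\phi\mid\omega_1],\qquad\tilde\Psi(\phi)=\frac{\tilde W(\phi)}{(1+\gamma\mathbb E\phi)^2}.$$
Given a test $f$, let $\tilde f(\omega)$ be its average over the $m$-sets containing $\omega_1,\dots,\omega_m$. This map is linear and preserves constants and means. Also
$$\mathbb E[\tilde f\mid\omega_1=i]=\mathbb E[f\mid i\in x]=\mathbb Ef+\tfrac dm\mathrm{Cov}(x_i,f).$$
Therefore
$$\tilde\Psi(\tilde f)=\kappa\Psi(f),\qquad\kappa=\frac{d-m}{d-1}. \tag{5}$$

The *hitting test* $H_T$ equals 1 when some $\omega_i$ lies in $T$, and 0 otherwise. Call $T$ *admissible* if $\lambda/2\le m|T|/d\le3\lambda/2$.

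**Lemma 4.** *Let $d\ge m/\lambda$. For every symmetric $\phi:[d]^m\to[0,1]$ there is an admissible $T$ with*
$$\Psi^*-\tilde\Psi(\phi)\ge c\,\mathbb E|\phi-H_T|.$$

The proof rests on a stop-loss bound for i.i.d. sums. Li and Prokhorov [9] state the sharp bound without a remainder term. We need the remainder, and give a separate proof in our range of parameters.

*Proof.* Admissible sets exist because $d\ge m/\lambda$. If $\tilde W(\phi)=0$, any of them works, so assume $\tilde W(\phi)>0$.

*Step 1: linearization.* Let $u$ be the increasing affine image of $\mathbb E[\phi\mid\omega_1]$ with $\mathbb Eu=\mathbb Eu^2=p$. A subscript $i$ denotes evaluation at $\omega_i$. With $U=\sum_iu_i$,
$$\mathbb E[\phi(2U-1)]=2\sqrt{\lambda\beta\tilde W(\phi)}-(1-2\lambda)\mathbb E\phi.$$
By (4), this rearranges to
$$2\sqrt{\lambda\beta}\,(1+\gamma\mathbb E\phi)\Big(\sqrt{\Psi^*}-\sqrt{\tilde\Psi(\phi)}\Big)=D_1+D_2, \tag{6}$$
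where
$$D_1=\beta^m-\mathbb E(1-2U)_+,\qquad D_2=\mathbb E\big[(2U-1)_+-\phi(2U-1)\big]\ge0.$$

*Step 2: rounding.* Let $T=\{u>1/2\}$, $\xi=1_T$ and $\pi=\mathbb E\xi$. Put $r=u-\xi$ and $a=r(1-\xi)$, so that $a\le1/2$. Write
$$v=m\mathbb Er^2,\quad v_0=m\mathbb Ea^2,\quad A=m\mathbb Ea,\quad N=\sum_i\xi_i,\quad S=\sum_ia_i.$$
Since $r^2\le u^2$ and $\xi\le4u^2$, we have $v\le\lambda$ and $m\pi\le4\lambda$. Since $\mathbb Eu^2=\mathbb Eu$, we have $A=m\mathbb E[ur]$. Cauchy–Schwarz now gives
$$|A|\le\sqrt{\lambda v},\qquad|\lambda-m\pi|=\big|A+m\mathbb E[r\xi]\big|\le3\sqrt{\lambda v}. \tag{7}$$

*Step 3: $D_1\ge v/25$.* On $\{N=0\}$ we have $U=S$. Hence
$$\mathbb E(1-2U)_+\le\mathbb E[1-2S;\,N=0]+\mathbb E(2S-1)_++\mathbb E[(1-2U)_+;\,N\ge1].$$

The first term equals $(1-\pi)^m-2A(1-\pi)^{m-1}$. Also $\beta=\mathbb E(1-u)^2=1-\pi+(v-2A)/m$. By convexity of $y^m$, the first term is at most
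$$\beta^m-(1-\pi)^{m-1}v\le\beta^m-(1-4\lambda)v.$$

For the second term, let $\psi(y)=e^y-1-y$. Elementary calculus gives $(y-1)_+\le0.26\,\psi(y)$ for all $y$, and $\psi(y)\le0.72y^2$ for $y\le1$. The latter bound yields $\mathbb Ee^{2S}\le\exp(2A+2.88v_0)$. Since $|2A+2.88v_0|\le4.88\sqrt{\lambda v}\le1$,
$$\mathbb E(2S-1)_+\le0.26\big[2.88v_0+\psi(2A+2.88v_0)\big]\le\tfrac34v_0+4.5\lambda v.$$

For the third term, suppose $\xi_j=1$. Then $U\ge1+r_j+S$ and $r_j>-1/2$, so
$$(1-2U)_+\le(-1-2r_j-2S)_+\le\tfrac34r_j^2+\tfrac{16}3S^2.$$
The last step uses $\frac{16}3S^2+2S\ge-\frac3{16}$ and $\frac34r_j^2+2r_j+1\ge\frac3{16}$. On this event $S=\sum_{i\ne j}a_i$. That sum is independent of $\omega_j$ and has second moment at most $v_0+A^2\le(1+\lambda)v$. Summing over $j$ bounds the third term by $\frac34(v-v_0)+21.5\lambda v$.

Altogether $D_1\ge(\frac14-30\lambda)v\ge v/25$, because $\lambda\le e^{-5}$.

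*Step 4: conclusion.* By (6), $\Psi^*-\tilde\Psi(\phi)\ge c(v+D_2)$. If $v>\lambda/36$, this is at least a constant, and any admissible set works.

Otherwise $T$ is admissible by (7), and $\mathbb E(U-N)^2\le v+(\lambda-m\pi)^2\le2v$. Where $|U-N|\le1/4$, the integrand of $D_2$ is at least $|\phi-H_T|/2$. So Markov's inequality gives $\mathbb E|\phi-H_T|\le2D_2+32v$. □

### 5.2 Hitting tests cannot be balanced

**Lemma 5.** *Let $T_1,\dots,T_B$ be admissible, let $w$ be a probability vector, and let $X=\sum_zw_zH_{T_z}$. For every $\bar p\in[0,1]$,*
$$\mathbb E|X-\bar p|\ge c\|w\|_2^2\qquad\text{and}\qquad\mathbb E|X-\bar p|\ge c\|w\|_2-C/\sqrt m.$$

*Proof.* Let $\pi_z=|T_z|/d$ and $\beta_z=1-\pi_z$. Let $\Sigma$ be the covariance matrix of the variables $1_{T_z}(\omega_1)$. The sample misses both $T_y$ and $T_z$ with probability $(\beta_y\beta_z+\Sigma_{yz})^m$. Hence
$$\mathrm{Var}X=\sum_{j=1}^m\binom mj\sum_{y,z}w_yw_z(\beta_y\beta_z)^{m-j}(\Sigma_{yz})^j.$$
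Every inner sum is nonnegative, by the Schur product theorem. For $j=2$ every individual term is nonnegative. (This term is absent when $m=1$, which is why covers can exist.) Keeping only its diagonal, and using $|X-\bar p|\le1$, we get
$$\mathbb E|X-\bar p|\ge\mathrm{Var}X\ge\binom m2\sum_zw_z^2\pi_z^2\beta_z^{2m-2}\ge c\|w\|_2^2.$$

For the second bound, replace the number $m$ of items by a Poisson variable with mean $m$. This changes $X$ by at most $\sqrt m\max_z\pi_z\le C/\sqrt m$ in $L^1$. The item counts are now independent, and each $H_{T_z}$ is increasing in them.

We use the comparison argument for associated variables [5]. Let $H$ be one of the tests, with weight $w_z$, and let $H'$ be an independent copy. Let $Y$ be a nonnegative combination of the other tests. For convex $\Phi$, Harris's inequality gives
$$\mathbb E\Phi(w_zH+Y)-\mathbb E\Phi(w_zH'+Y)=\mathrm{Cov}\big(H,\ \Phi(w_z+Y)-\Phi(Y)\big)\ge0.$$
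Replace the tests one at a time, absorbing the copies already made into $\Phi$. This shows $\mathbb E|X-\bar p|\ge\mathbb E|X'-\bar p|$, where $X'$ has independent summands.

Let $V$ be the difference of two independent copies of $X'$. The means of the tests lie in $[\lambda/4,2\lambda]$, so $\mathbb EV^2\ge c\|w\|_2^2$. Also $\mathbb EV^4\le3\|w\|_2^4$. By Hölder's inequality,
$$2\,\mathbb E|X'-\bar p|\ge\mathbb E|V|\ge\frac{(\mathbb EV^2)^{3/2}}{(\mathbb EV^4)^{1/2}}\ge c\|w\|_2.\qquad\square$$

### 5.3 Optimal utility guarantees

**Theorem 5 (Set-valued Data).** *Let $\epsilon\ge5$ and $m\ge2$.*

*(a) We have $\mathcal E_B(d,m)\ge c/B-Cm/d$. Consequently, $cd/m\le B^*(d,m)\le\binom dm$.*

*(b) For $B\ge C$, we have $c/B\le\mathcal E_B(m)\le C/\sqrt B$.*

*(c) For $m\ge CB$, we have $\mathcal E_B(m)\ge c/\sqrt B$. Hence $\sup_m\mathcal E_B(m)=\Theta(B^{-1/2})$.*

*Proof.* We may assume $d\ge m/\lambda$, since otherwise (a) is trivial.

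First let $f$ test whether $x$ meets a fixed set of size $k=\lfloor pd\rfloor$. It vanishes with probability
$$\mu=\prod_{i=0}^{m-1}\Big(1-\frac k{d-i}\Big)=\beta^m+O(m/d).$$
Direct computation gives $\tilde W(\tilde f)=m\mu^2k/(d-k)$. By (4), $1+\gamma(1-\beta^m)=2\lambda e^\epsilon$. Together with (5) and Lemma 4, this yields
$$\Psi^*-Cm/d\le\kappa\Psi(f)\le\kappa J_\infty\le\Psi^*. \tag{8}$$

Now take any channel (1), and apply Lemma 4 to each $\tilde f_z$. Since $\rho_z\ge e^{-\epsilon}w_z$ and $\sum_zw_z\tilde f_z\equiv\bar p$,
$$\Psi^*-\kappa J\ge c\sum_zw_z\mathbb E|\tilde f_z-H_{T_z}|\ge c\,\mathbb E\Big|\sum_zw_zH_{T_z}-\bar p\Big|.$$
We have $\|w\|_2^2\ge1/B$ and $\mathcal E_B(d,m)\ge\kappa(J_\infty-J_B)$. So Lemma 5 and (8) give all the lower bounds. The upper bound in (a) is in Lemma 1.

For the upper bound in (b), we use the clipping idea of Shah et al. [13]. Let $f_1,\dots,f_B$ be independent random permuted copies of the test $f$ above, and let $\bar f$ be their average. Put $P=\mathbb Ef$, which lies in $[c,1-c]$ for large $d$. Some choice of the permutations has $\|\bar f-P\|_2\le B^{-1/2}$.

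Where $\bar f\ge P$, multiply each $f_z$ by $P/\bar f$. Elsewhere, multiply each $1-f_z$ by $(1-P)/(1-\bar f)$. The new tests satisfy (1) with equal weights, and each has moved by at most $C/\sqrt B$ in $L^2$. Both $\sqrt W$ and the mean are 1-Lipschitz in $L^2$. So $J_B\ge\Psi(f)-C/\sqrt B$, and (8) finishes the proof. □

Variable-length codes do not remove this loss. If a prefix code has expected length $\ell$ under uniform input, then $\|w\|_2^2\ge e^{-2\epsilon}\sum_z\rho_z^2\ge e^{-2\epsilon}2^{-\ell}$. Averaging over seeds by Jensen's inequality, the same proof gives an excess of $\Omega(2^{-\ell})$ on large domains. So no analogue of Theorem 4 attains the optimum for sets.

## 6. NUMERICAL EXAMPLES

For small alphabets, Euclid's algorithm already gives good covers. If $k\le q/2$, give one $k$-set the weight $k/q$ and cover the remaining points recursively. This shows $b(q,k)\le1+b(q-k,k)$. Taking complements shows $b(q,k)=b(q,q-k)$. Starting from $b(1,1)=1$, these rules give $b(26,7)\le8$ and $b(264,71)\le14$.

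Table 2 evaluates (3) for these covers and for the best cover with equal weights. Equal weights already lose little in absolute terms. The table illustrates the difference in the rate of convergence.

**Table 2: Relative excess error for $\epsilon=1$, $m=1$ and large $d$.**

| bits | equal weights | unequal weights |
|---|---|---|
| 3 | $1.8\times10^{-3}$ ($p=2/7$) | $5.4\times10^{-7}$ ($p=7/26$) |
| 4 | $3.4\times10^{-5}$ ($p=4/15$) | $2.7\times10^{-11}$ ($p=71/264$) |

## 7. CONCLUSION

For categorical data, about $\log\log d$ bits give the exact minimax error, and about $\log\log(1/\eta)$ bits come within a factor $1+\eta$ of it. Under the hypotheses of Theorem 3, both message counts are determined up to a factor $1+o(1)$. For sets of a fixed size $m\ge2$ and $\epsilon\ge5$, the corresponding costs are $\Theta(\log d)$ and $\Theta(\log(1/\eta))$ bits.

Two questions about sets remain open. The hypothesis $\epsilon\ge5$ comes from Lemma 4, and we have not proved Theorem 5 for smaller budgets. For a fixed $m\ge2$, we only locate the excess error between the orders $B^{-1}$ and $B^{-1/2}$.
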